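\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\begin{document}
\title{\textbf{Optimal sampling times for density estimation under multiplicative diffusion errors}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the invariant density of a stationary process $X_t$ at a point from $n$ values of $Y_t=X_tU_t$, where the error $U_t$ is an independent stationary process. We ask when these values should be taken. Both processes are diffusions, and the only unknown is the drift of $X_t$. Under a separation condition on the two volatilities, and for smooth errors such as lognormal ones, we find the exact minimax exponent for four kinds of design. If the density has H\"older smoothness $s\ge5/2$, no polynomial rate is possible with a fixed sampling step. Up to factors $n^{o(1)}$, the mean square error is $n^{-2s/(2s+4)}$ for the best equidistant design, $n^{-2s/(2s+3)}$ for the best deterministic design, and $n^{-2s/(2s+2)}$ for the best sequential design. These exponents do not depend on the error density.
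\end{abstract}

\section{Introduction}

Let $X_t$ and $U_t$, $t\in\R$, be independent positive stationary processes. The invariant density $f_X$ of the first is unknown. The second is a measurement error with known law and invariant density $g$. We wish to estimate $f_X(x)$, for a given $x>0$, from
\begin{equation}\label{model}
Y_{t_j}=X_{t_j}U_{t_j},\qquad j=1,\dots,n.
\end{equation}

For independent observations and uniform errors, \eqref{model} is the multiplicative censoring model of Vardi \cite{Va}. General errors were treated through the Mellin transform by Belomestny and Goldenshluger \cite{BG}. If $f_X$ has smoothness $s$ near $x$ and the Mellin transform of $g$ decays like $|p|^{-\kappa}$, their optimal mean square error is
\begin{equation}\label{old}
n^{-2s/(2s+2\kappa+1)}.
\end{equation}
For lognormal and other supersmooth errors it is logarithmic, as in Fan \cite{Fa}.

For dependent signals in the additive model, Comte \textit{et al.}\ \cite{CDT} and Kulik \cite{Ku} give conditions under which the rates of the independent case persist. Trong \textit{et al.}\ \cite{THH} let the error also be a continuous-time process. They sample at $t_j=j\Delta$ with $\Delta$ fixed, attain \eqref{old} under strong mixing, and take their lower bound from the independent case.

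The role of the sampling step is well studied when there is no error; see Blanke and Pumo \cite{BP} and Amorino and Gloter \cite{AG}. Van Es \textit{et al.}\ \cite{ESZ} apply deconvolution to high-frequency data to estimate a volatility density, at a logarithmic rate. The work closest to ours is that of Maillet and Szymanski \cite{MS}. They obtain polynomial rates for a diffusion observed at high frequency with independent Gaussian errors, by averaging neighbouring observations. This does not apply when $U_t$ has continuous paths, because neighbouring observations then carry almost the same error.

In this paper we ask how well $f_X(x)$ can be estimated in the model of \cite{THH} when the $n$ times may be chosen. For diffusions we obtain the following answer, up to factors $n^{o(1)}$.
\begin{center}
\begin{tabular}{lc}
\hline
Sampling times & Minimax mean square error\\
\hline
equidistant, fixed step & no polynomial decay\\
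equidistant, best step & $n^{-2s/(2s+4)}$\\
best deterministic times & $n^{-2s/(2s+3)}$\\
best sequentially chosen times & $n^{-2s/(2s+2)}$\\
\hline
\end{tabular}
\end{center}
The gain has a simple source. The value $Y_t$ is one equation for the two unknowns $X_t$ and $U_t$. The volatility of $Y_t$ is a second one, and a burst of $h^{-2}$ close observations measures it with precision $h$. The three rates correspond to bursts that are adjacent, bursts that are far apart, and bursts that are abandoned as soon as $X_t$ appears to be far from $x$. The main difficulty is to show that no other design does better. We do so by moving the hidden paths in a way that leaves every observation unchanged, and hence also every sampling decision.

Several ingredients come from elsewhere. Quadratic variation is used as an additional observation in filtering \cite{CKX}, and local realized variances are used for occupation measures in \cite{LTT}. We remove the bias by the minimum distance method \cite{Wo}, and our early stopping is in the spirit of distilled sensing \cite{HCN}. Integration by parts was applied to scores of diffusions by Gobet \cite{Go}, and to minimax lower bounds in \cite{AG}. The counting argument for a fixed step follows an idea of Mandache \cite{Ma}.

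Section 2 describes the designs, the estimator and the assumptions. Section 3 bounds the systematic and the random error. Section 4 states the rates, Section 5 gives examples, and Section 6 contains the proofs.

\section{Construction of the estimators}

\subsection{Diffusion model and sampling designs}

Put $\xi_t=\ln(X_t/x)$, $\eta_t=\ln U_t$ and $Z_t=\ln(Y_t/x)=\xi_t+\eta_t$. If $f$ is the density of $\xi_0$, then $f_X(x)=f(0)/x$. We suppose that
\begin{equation}\label{sde}
d\xi_t=b(\xi_t)\,dt+\sqrt{a(\xi_t)}\,dW_t,\qquad
d\eta_t=\mu(\eta_t)\,dt+\sqrt{c(\eta_t)}\,d\widetilde W_t,
\end{equation}
with independent Brownian motions. The functions $a,c,\mu$ are known. The drift $b=(af)'/(2f)$ is unknown.

Let $s>1$ and let $l$ be the largest integer less than $s$. We write $\cD=\cD(A,s)$ for the set of positive $C^1$ densities $f$ such that
\[
\|f\|_{C^s[-1,1]}\le A,\qquad f(0)\ge1/A,\qquad \sup_\R|f'/f|\le A,\qquad \alpha_X(t)\le At^{-3}\quad(t>0).
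\]
Here $\alpha_X$ is the strong mixing coefficient of $X$. The H\"older norm controls the derivatives up to order $l$ and the $(s-l)$-H\"older constant of $f^{(l)}$. The first condition is the local smoothness condition of \cite{BG,THH} on the logarithmic scale.

A \emph{design} $\mathbf t$ has $t_1=0$, and each $t_{j+1}-t_j$ is a positive measurable function of $Y_{t_1},\dots,Y_{t_j}$. Let $\cS_2$ be the set of all designs, $\cS_3$ the set of deterministic ones, and $\cS_4$ the set of deterministic equidistant ones. Define
\[
\cR_n(\mathbf t)=\inf_{\widehat f_X}\sup_{f\in\cD}\E_f\big|\widehat f_X(x)-f_X(x)\big|^2,
\qquad \cR_{n,d}=\inf_{\mathbf t\in\cS_d}\cR_n(\mathbf t),\quad d=2,3,4,
\]
where $\widehat f_X(x)$ ranges over all measurable functions of the observations.

\subsection{The proposed estimators}

Fix $d\in\{2,3,4\}$. Let $k\asymp n^{2/(2s+d)}$ be a power of $4$, let $L\ge1$ be a large constant, and put
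\[
\Delta=k^{-2},\qquad \tau=k^{-1},\qquad h=Lk^{-1/2}.
\]
A \emph{burst} started at time $0$ consists of $Z_0,Z_\Delta,\dots,Z_{k\Delta}$ and lasts for the time $\tau$. Let $I$ be the interval in Assumption B below. On $\{Z_0\in I\}$ define, for $1\le j\le k$,
\[
\widehat V_j=\frac1{j\Delta}\sum_{i=1}^j(Z_{i\Delta}-Z_{(i-1)\Delta})^2,\qquad
\widehat\xi_j=\frac{\widehat V_j-a(0)-c(Z_0)}{a'(0)-c'(Z_0)}.
\]
Since $\widehat V_j$ estimates $a(\xi_0)+c(Z_0-\xi_0)$, the variable $\widehat\xi_j$ estimates $\xi_0$ when $\xi_0$ is small.

Choose a Lipschitz function $K=(K_0,\dots,K_l)$, supported in $[-1,1]$, with $\int K_i(v)v^j\,dv=\one\{i=j\}$ for $0\le i,j\le l$. Put $r_j=h(k/j)^{3/4}$ and
\begin{equation}\label{psi}
\mathcal E=\big\{Z_0\in I,\ |\widehat\xi_j|\le r_j\text{ for }j=1,4,16,\dots,k/4\big\},\qquad
\Psi=\frac{\one_{\mathcal E}\,K(\widehat\xi_k/h)}{h\,\pr(\eta_0\in I)}.
\end{equation}
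Let $\overline\Psi$ be the average of this statistic over $N$ bursts, arranged as follows.
\begin{itemize}
\item For $d=4$, start $N=\lfloor(n-1)/k\rfloor$ bursts at $0,\tau,2\tau,\dots$. This is equidistant sampling with step $\Delta\asymp n^{-2/(s+2)}$.
\item For $d=3$, start $N=\lfloor n/(k+1)\rfloor$ bursts at $0,n,2n,\dots$.
\item For $d=2$, start $N=\lfloor\epsilon_0nh\rfloor$ bursts at $0,n,2n,\dots$, where $\epsilon_0$ is a small constant. Abandon each burst as soon as a condition in $\mathcal E$ fails, since its statistic is then zero.
\end{itemize}
Unused observations are taken afterwards and ignored.

The map $\Gamma(f)=\E_f\Psi\in\R^{l+1}$ is known. Choose $\widehat f\in\cD$ with
\begin{equation}\label{md}
|\Gamma(\widehat f)-\overline\Psi|\le\inf_{f\in\cD}|\Gamma(f)-\overline\Psi|+h^s,
\end{equation}
and set $\widehat f_n(x)=\widehat f(0)/x$. The choice can be made measurably, within a countable subset of $\cD$ whose image is dense in $\Gamma(\cD)$. If $d=2$ and the bursts need more than $n$ observations, we stop at the $n$th and set $\widehat f_n(x)=0$.

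\subsection{Assumptions}

\noindent\textbf{Assumption A}
\begin{enumerate}
\item[$(A_1)$] The function $a$ is smooth and bounded away from zero. It is bounded, as is each of its derivatives.
\item[$(A_2)$] The process $\eta$ is a stationary Markov solution of \eqref{sde} in an open interval $J$, and its $\beta$-mixing coefficients decay exponentially. The function $c$ is bounded, Lipschitz and of class $C^2$ on $J$. The variable $\eta_0$ has a density, and $\eta_0$ and $\mu(\eta_0)$ have moments of all orders.
\end{enumerate}

\noindent\textbf{Assumption B.} There are $c_0>0$ and a compact interval $I\subset J$ with $\pr(\eta_0\in I)>0$ such that
\[
|a(y)+c(z-y)-a(0)-c(z)|\ge c_0\min(|y|,1)\qquad\text{whenever } z\in I,\ z-y\in J.
\]

\noindent\textbf{Assumption C.} We have $J=\R$, the function $c$ satisfies the conditions imposed on $a$ in $(A_1)$, the function $\mu$ is smooth, and each $\mu^{(j)}(\eta_0)$ has moments of all orders.

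\begin{remark}\label{mono}
Assumption B implies $|a'(0)-c'(z)|\ge c_0$ on $I$. It holds if one of $a,c$ is nonincreasing, the other is nondecreasing, and $a'(0)\ne c'(z)$ at some $z\in J$ in the support of $\eta_0$. Assumption C is used only for lower bounds.
\end{remark}

\section{Preliminary results}

The error of $\widehat\xi_k$ has the same order as the bandwidth, so a kernel of high order does not by itself give a bias of order $h^s$. The following stability inequality takes the place of a bias bound.

\begin{theorem}\label{th:stab}
Let Assumptions A and B hold. There are $L$ and $C$ such that, for all large $k$ and all $f_1,f_2\in\cD$,
\[
|f_1(0)-f_2(0)|\le2|\Gamma(f_1)-\Gamma(f_2)|+Ch^s.
\]
\end{theorem}

We fix this $L$. The three designs differ only in the random error.

\begin{theorem}\label{th:var}
Let Assumptions A and B hold. For $d=2,3,4$ and large $n$,
\[
\sup_{f\in\cD}\E_f|\overline\Psi-\Gamma(f)|^2\le\frac C{nh^d}.
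\]
If $d=2$ and $\epsilon_0$ is small enough, the probability that the bursts need more than $n$ observations is at most $C/(nh^2)$, uniformly over $\cD$.
\end{theorem}

\section{Main results}

\subsection{Upper bounds}

\begin{theorem}\label{th:up}
Let Assumptions A and B hold and let $s>1$. For $d=2,3,4$, the design and estimator of Section 2.2 satisfy
\[
\sup_{f\in\cD}\E_f|\widehat f_n(x)-f_X(x)|^2\le Cn^{-2s/(2s+d)}.
\]
\end{theorem}

In terms of \eqref{old}, the three designs replace the ill-posedness of $g$ by $\kappa=3/2$, $1$ and $1/2$. In particular, a deterministic design attains the rate of multiplicative censoring even for supersmooth errors.

\subsection{Lower bounds}

In this subsection $A\ge A_0$, where $A_0$ depends only on $a$ and $s$.

\begin{theorem}\label{th:low}
Let Assumptions A and C hold and let $\gamma>0$.
\begin{enumerate}
\item[(a)] If $d\in\{2,3,4\}$ and $s\ge(d+1)/2$, then $\cR_{n,d}\ge n^{-2s/(2s+d)-\gamma}$ for large $n$.
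\item[(b)] If $a$ and $c$ are constant and $s\ge3/2$, then $\cR_{n,2}\ge n^{-2s/(4s-1)-\gamma}$ for large $n$.
\end{enumerate}
\end{theorem}

Part (b) shows that Theorem \ref{th:up} is false without Assumption B whenever $s>(d+1)/2$. The next theorem shows that the diffusion structure alone does not give a polynomial rate.

\begin{theorem}\label{th:fix}
Let Assumptions A and C hold and let $s>1$. If $\mathbf t$ is equidistant with a step that does not depend on $n$, then $n^\gamma\cR_n(\mathbf t)\to\infty$ for every $\gamma>0$.
\end{theorem}

Together these theorems give the table in the Introduction.

\begin{corollary}
Under Assumptions A, B and C, for $s\ge5/2$,
\[
\lim_{n\to\infty}\frac{\ln\cR_{n,d}}{\ln n}=-\frac{2s}{2s+d},\qquad d=2,3,4.
\]
For a fixed step the corresponding limit is $0$.
\end{corollary}

\begin{remark}
The results determine the exponents and leave possible logarithmic factors open. They use the knowledge of $a$ and of the dynamics of the error. We do not treat an unknown $a$.
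\end{remark}

\section{Examples}

\subsection{Lognormal errors}

Let $a$ be constant, so that the volatility of $X_t$ is proportional to $X_t$. Take $c(u)=2+\tanh u$ and $\mu(u)=(c'(u)-uc(u))/2$. Then $U_t$ is standard lognormal. Exponential mixing follows from the drift criterion of \cite{MT} with the function $1+u^2$. By Remark \ref{mono}, Assumptions A, B and C all hold. For $s=3$ the three exponents are $3/5$, $2/3$ and $3/4$, whereas independent observations give a logarithmic rate.

The assumptions also hold when $\eta$ is an Ornstein--Uhlenbeck process and $a$ is monotone, satisfies $(A_1)$ and has $a'(0)\ne0$. An example is the Cox--Ingersoll--Ross coefficient $a(y)=\sigma^2/(xe^y)$, levelled off outside an arbitrary compact neighbourhood of $0$.

\subsection{Beta errors}

Let $p>0$, $q\ge1$, $J=(-\infty,0)$, $c(u)=1-e^u$ and $\mu(u)=(p-(p+q)e^u)/2$. Then $U_t$ has the Beta$(p,q)$ law, for which $\kappa=q$. The drift criterion applies with a function equal to $e^{-pu/2}$ near $-\infty$ and to $(\ln(1/|u|))^{1/2}$ near $0$. For constant $a$, Assumptions A and B hold, and Theorem \ref{th:up} improves on \eqref{old} whenever $2q+1>d$.

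For the Beta$(1,2)$ and Beta$(2,2)$ laws used in \cite{THH}, all three designs beat $n^{-2s/(2s+5)}$. The sequential design beats \eqref{old} even for uniform errors. Assumption C fails here, and we do not claim optimality in this example.

\section{Proofs}

Constants $C$ do not depend on $n$, on $f\in\cD$ or on the design. We write $\pr_y$ and $\E_y$ when $\xi_0=y$ and $\eta$ is stationary.

For $f\in\cD$ we have $f\le A$ and $|b|\le C$, and $\xi$ is reversible. A smooth change of scale turns $\xi$ into a Brownian motion with bounded drift. The Gaussian bound of \cite{Ar} therefore gives, for its transition density,
\begin{equation}\label{heat}
p_t(y,y')\le C\max(1,t^{-1/2}).
\end{equation}
The pair $(\xi,\eta)$ has strong mixing coefficient $\alpha(t)\le\alpha_X(t)+\alpha_U(t)\le Ct^{-3}$; see \cite{Br}. For variables $V,V'$ separated by a time $t$ we use the inequalities (see \cite[Appendix III]{HH})
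\begin{equation}\label{cov}
|\mathrm{Cov}(V,V')|\le\min\big\{4\alpha(t)\|V\|_\infty\|V'\|_\infty,\ 8\alpha(t)^{1/2}\|V\|_4\|V'\|_4\big\}.
\end{equation}

\subsection{Proof of Theorem \ref{th:stab}}

In this subsection the constants do not depend on $L$. Put $V_t=a(\xi_t)+c(\eta_t)$ and $e_j=\widehat V_j-V_0$.

\begin{lemma}\label{lem:loc}
There is $\bar r>0$ such that, for $p\ge2$, $y\in\R$, $1\le j\le k$ and $j^{-1/2}\le r\le\bar r$,
\begin{equation}\label{loc}
\pr_y(Z_0\in I,\ |\widehat\xi_j|\le r)\le C_p(1+|y|/r)^{-p}.
\end{equation}
Moreover $\|e_j\|_{L^p(\pr_y)}\le C_pj^{-1/2}$ for all $1\le j\le k$.
\end{lemma}

\begin{proof}
By Assumption A, increments of $\xi$, $\eta$ and $V$ over a time $t\le1$ are $O(\sqrt t)$ in every $L^p(\pr_y)$. It\^o's formula gives
\[
e_j=\frac1{j\Delta}\int_0^{j\Delta}(V_t-V_0)\,dt+\frac2{j\Delta}\int_0^{j\Delta}(Z_t-Z_{\Delta\lfloor t/\Delta\rfloor})\,dZ_t.
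\]
In $L^p$, the first term is $O(\sqrt{j\Delta})$ and the drift part of the second is $O(\sqrt\Delta)$. The martingale part is $O(j^{-1/2})$ by the Burkholder--Davis--Gundy inequality. Since $j\Delta\le1/j$, the moment bound follows.

On the event in \eqref{loc}, Assumption B gives $c_0\min(|y|,1)\le Cr+|e_j|$. If $\bar r$ is small and $|y|/r$ exceeds a large constant, then $|e_j|\ge c_0\min(|y|,1)/2$. This has probability at most $C(r/\min(|y|,1))^{2p}$, which proves \eqref{loc} for $|y|\le1$. For $|y|>1$ the event also implies $|\eta_0|\ge|y|-C$. Its probability is then at most $C\min(r^{2p},|y|^{-2p})\le C(r/|y|)^p$.
\end{proof}

\noindent\textit{Proof of Theorem \ref{th:stab}.}
Put $\vartheta=\big(h^i(f_1-f_2)^{(i)}(0)/i!\big)_{0\le i\le l}$ and $D=|\vartheta|+h^s$. For all $v\in\R$,
\begin{equation}\label{taylor}
|(f_1-f_2)(hv)|+h|(b_1-b_2)(hv)|\le CD(1+|v|)^s.
\end{equation}
For $|hv|\le1$ this follows from Taylor's formula, since $b_1-b_2=a(f_1'/f_1-f_2'/f_2)/2$ and $f_i\ge e^{-A}/A$ on $[-1,1]$. For $|hv|>1$ the left side is bounded and $D|v|^s\ge1$. We have
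\begin{equation}\label{split}
\Gamma(f_1)-\Gamma(f_2)=\int(f_1-f_2)(hv)\,h\E^{f_1}_{hv}\Psi\,dv+\int f_2(hv)\,h\big(\E^{f_1}_{hv}\Psi-\E^{f_2}_{hv}\Psi\big)\,dv,
\end{equation}
and \eqref{loc} gives
\begin{equation}\label{dom}
h\|\Psi\|_{L^8(\pr_{hv})}\le C(1+|v|)^{-s-2}.
\end{equation}

\textbf{Step 1: the first integral.} Let $v$ lie in a compact set and let $k\to\infty$ with $L$ fixed. Under $\pr_{hv}$, on $\{Z_0\in I\}$, we have $|\widehat\xi_j-hv|\le Ch^2v^2+C|e_j|$. Hence
\[
\E_{hv}\big[\one\{Z_0\in I\}\,|K(\widehat\xi_k/h)-K(v)|\big]\le C/L+o(1).
\]
If $K(v)\ne0$, then $|v|\le1$. Since $r_j\ge2h$ in \eqref{psi}, Markov's inequality then gives
\[
\pr_{hv}\big(\{Z_0\in I\}\setminus\mathcal E\big)\le\sum_{j=1,4,\dots,k/4}\frac C{r_j\sqrt j}=\frac CL\sum_{j=1,4,\dots,k/4}(j/k)^{1/4}\le\frac CL.
\]
Also $\pr_{hv}(Z_0\in I)\to\pr(\eta_0\in I)$. Thus $|h\E_{hv}\Psi-K(v)|\le C/L+o(1)$, uniformly in $f$ and locally uniformly in $v$. By \eqref{dom}, if $L$ and then $k$ are large, the integral $\int(1+|v|)^s|h\E_{hv}\Psi-K(v)|\,dv$ is as small as we wish. By \eqref{taylor}, the first integral in \eqref{split} is then within $D/4$ of
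\[
\int(f_1-f_2)(hv)K(v)\,dv=\vartheta+O(h^s).
\]

\textbf{Step 2: the second integral.} By Girsanov's theorem and \eqref{taylor}, the Kullback--Leibler divergence between the two laws of the paths on $[0,\tau]$, with $\xi_0=hv$, satisfies
\[
\mathrm{KL}\le C\int_0^\tau\E_{hv}^{f_1}(b_1-b_2)^2(\xi_t)\,dt\le C\tau h^{-2}D^2(1+|v|)^{2s}=CL^{-2}D^2(1+|v|)^{2s}.
\]
For any two laws, Cauchy--Schwarz and the bound of the squared Hellinger distance by $\mathrm{KL}$ give $|\E^1\Psi-\E^2\Psi|^2\le2(\E^1|\Psi|^2+\E^2|\Psi|^2)\,\mathrm{KL}$. By \eqref{dom}, the second integral is at most $CD/L$, which is at most $D/4$ for large $L$.

Altogether $|\Gamma(f_1)-\Gamma(f_2)-\vartheta|\le|\vartheta|/2+Ch^s$. The first coordinate of $\vartheta$ is $f_1(0)-f_2(0)$, and the theorem follows. \qed

\subsection{Proof of Theorems \ref{th:var} and \ref{th:up}}

\noindent\textit{Proof of Theorem \ref{th:var}.}
Integrating \eqref{loc} against $f$ gives
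\begin{equation}\label{small}
\pr(Z_0\in I,\ |\widehat\xi_j|\le r)\le Cr\qquad(r\ge j^{-1/2}),
\end{equation}
the case $r>\bar r$ being trivial. In particular $\E|\Psi|^2\le C/h$. For $d=2,3$, \eqref{cov} now gives
\[
\E|\overline\Psi-\Gamma(f)|^2\le\frac C{Nh}+\frac C{h^2n^3}\le\frac C{nh^d}.
\]

For $d=2$, let $n_i\le k+1$ be the number of observations needed by the $i$th burst. By \eqref{small},
\[
\E n_i\le2+C\sum_{j=1,4,\dots,k/4}jr_j\le2+Chk\le C_1/h,\qquad \E n_i^2\le Ck/h.
\]
Take $\epsilon_0\le1/(2C_1)$. Then $\sum n_i$ has mean at most $n/2$ and variance at most $CNk/h+CN^2k^2n^{-3}\le Cnk$. Chebyshev's inequality gives $\pr(\sum n_i>n)\le Ck/n\le C/(nh^2)$.

For $d=4$, let $\Psi_i$ be a fixed coordinate of the statistic of the burst started at $t=i\tau$. Define the functional of $\eta$
\[
\Lambda_i=\int\E\big[|\Psi_i|\,e^{A|\xi_{t+\tau}-\xi_t|}\,\big|\,\xi_t=y,\eta\big]\,dy.
\]
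The inequalities of Minkowski and H\"older and \eqref{dom} give $\|\Lambda_i\|_4\le C$. We have $\E[|\Psi_0|\mid\eta]\le A\Lambda_0$, and by \eqref{heat},
\[
\E\big[|\Psi_i|\,\big|\,(\xi_u)_{u\le t'},\eta\big]\le C\max(1,(t-t')^{-1/2})\Lambda_i\qquad(t'<t).
\]
Taking $t'=\tau$ shows that $|\mathrm{Cov}(\Psi_0,\Psi_i)|\le Ct^{-1/2}$ for $2\tau\le t\le3$.

By reversibility, $p_{1-\tau}(y,y')/f(y')\le C/f(y)$. Since $f(\xi_0)/f(\xi_\tau)\le e^{A|\xi_\tau-\xi_0|}$, it follows that
\[
\E[|\Psi_0|\mid\xi_1,\eta]\le C\,\E[|\Psi_0|/f(\xi_\tau)\mid\eta]\le C\Lambda_0.
\]
For $t>3$, the Markov property of $\xi$ lets us replace $\Psi_0$ and $\Psi_i$ in their covariance by $\E[\Psi_0\mid\xi_1,\eta]$ and $\E[\Psi_i\mid\xi_{t-1},\eta]$. These are bounded in $L^4$ and involve $\eta$ only on $[0,\tau]$ and $[t,t+\tau]$, respectively. By \eqref{cov}, their covariance is $O(t^{-3/2})$. Summing over the lags gives
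\[
\E|\overline\Psi-\Gamma(f)|^2\le\frac CN\Big(\frac1h+\frac1\tau\Big)\le\frac C{nh^4}.\tag*{\qedsymbol}
\]

\noindent\textit{Proof of Theorem \ref{th:up}.}
By \eqref{md} and Theorem \ref{th:stab}, $|\widehat f(0)-f(0)|\le4|\overline\Psi-\Gamma(f)|+Ch^s$. If the bursts need more than $n$ observations, the error is at most $A/x$. Theorem \ref{th:var} therefore bounds the risk by $C(h^{2s}+1/(nh^d))$, and $h\asymp n^{-1/(2s+d)}$. \qed

\subsection{Proof of Theorem \ref{th:low}}

From now on $h$ and $N$ are new parameters. Write $\xi=F(\zeta)$ and $\eta=G(\nu)$, where $F^{-1}(y)=\int_0^ya^{-1/2}$ and $G^{-1}(u)=\int_0^uc^{-1/2}$. The functions $F'$ and $G'$ are bounded away from zero, and they and their derivatives are bounded. If $\pi$ is the density of $\zeta_0$, then $f(0)=\pi(0)/\sqrt{a(0)}$ and
\[
d\zeta_t=m(\zeta_t)\,dt+dW_t,\quad m=\frac{\pi'}{2\pi},\qquad d\nu_t=\widetilde\mu(\nu_t)\,dt+d\widetilde W_t.
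\]
Every $\widetilde\mu^{(j)}(\nu_0)$ has moments of all orders. Let $(\cF_t)$ be the filtration of $(\zeta,\nu)$.

Fix a smooth positive density $\pi_0$ that is constant on $[-2,2]$ and proportional to $e^{-|y|}$ outside $[-3,3]$. Call a density $\pi$ \emph{admissible} if $\|\ln\pi-\ln\pi_0(\cdot+y_0)\|_{C^s(\R)}\le1$ for some $|y_0|\le1$.

\begin{lemma}\label{lem:cap}
If $A\ge A_0(a,s)$, every admissible $\pi$ corresponds to some $f\in\cD$. Let $\gamma>0$ and $M=n^\gamma$. Replacing each gap of a design by its minimum with $M$ changes the law of the observed values by $o(1)$ in total variation, uniformly over designs and admissible $\pi$.
\end{lemma}

\begin{proof}
An admissible density is within constant factors of $e^{-|y|}/2$, so it satisfies a Poincar\'e inequality with a uniform constant. By reversibility and \eqref{heat}, the density of $\zeta_1$ given $\zeta_0=y$, relative to $\pi$, has $L^2(\pi)$ norm at most $C\pi(y)^{-1/2}$. Since $\int\sqrt\pi\le C$, the $\beta$-mixing coefficients of $\zeta$ are at most $Ce^{-t/C}$. The other conditions defining $\cD$ are immediate.

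Let $\mathrm d_t(w)$ be the total variation distance from equilibrium at time $t$ of $w_t=(\zeta_t,\nu_t)$ started at $w$. Then $\E\,\mathrm d_t(w_0)\le Ce^{-t/C}$. Couple the successive states under the two designs. The coupling fails with probability at most $2\sum_j\E\,\mathrm d_M(w_{t_j})$, where $t_j\le nM$ are the times of the shortened design. By the Markov property,
\[
\E\,\mathrm d_M(w_{t_j})\le\E\,\mathrm d_{M-1}(w_{\lceil t_j\rceil})\le(nM+2)\,\E\,\mathrm d_{M-1}(w_0)=o(1/n).\qedhere
\]
\end{proof}

We will use the two-point bound. If $f_1,f_2\in\cD$ give laws of the data at total variation distance at most $1/2$, then
\begin{equation}\label{two}
\cR_n(\mathbf t)\ge|f_1(0)-f_2(0)|^2/(16x^2).
\end{equation}

Fix $\gamma>0$ and put
\[
M=n^\gamma,\qquad \delta_0=n^{-1/(2s+d)},\qquad \delta=\delta_0/M,\qquad h=\delta/M,\qquad \varepsilon=h^s/\ln n.
\]
Fix an integer $R\ge1$ such that $M^{-R}\le\varepsilon$ for large $n$. Choose $\phi\in C_c^\infty(-1,1)$ such that $\psi=\phi^{(R)}$ has $\psi(0)=1$. With $\psi_h=\psi(\cdot/h)$, let
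\[
\pi_\theta\propto\pi_0\exp(2\theta\psi_h),\qquad m_\theta=m_0+\theta\psi_h',\qquad 0\le\theta\le\varepsilon.
\]
These densities are admissible for large $n$. Since $\int\psi=0$, we have $\pi_\varepsilon(0)-\pi_0(0)\ge\varepsilon/C$.

For an integer $i$, we call $[i\delta^2,(i+1)\delta^2]$ the $i$th \emph{cell} and $[(i-1)\delta^2,(i+2)\delta^2]$ the $i$th \emph{window}. Let $\cQ_i$ be the event that the window contains at most $\delta^{-2}$ sampling times. Let $\cN_i$ be the event that $\zeta$ visits $[-h,h]$ during the cell. Since $\pi_\theta$ and $m_\theta$ are bounded, $\pr_\theta(\cN_i)\le C\delta$. The contribution of the cell to the score of the hidden path is
\[
S_i=\int_{i\delta^2}^{(i+1)\delta^2}\psi_h'(\zeta_t)\,dW_t.
\]
The next lemma shows that, on $\cQ_i$, almost all of $S_i$ is orthogonal to the data.

\begin{lemma}\label{lem:ibp}
For every design in $\cS_2$ and every $\theta\in[0,\varepsilon]$ there is an $\cF_{(i+2)\delta^2}$-measurable variable $D_i$ such that
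\begin{gather}
\E_\theta\big[D_i\mid\cF_{(i-1)\delta^2},Z_{t_1},\dots,Z_{t_n}\big]=0,\label{orth}\\
\E_\theta(S_i-D_i)^2\le CM^4\,\pr_\theta(\cN_i\setminus\cQ_i)+CM^9\delta\varepsilon^2.\label{rem}
\end{gather}
\end{lemma}

\begin{proof}
We drop the index $i$. Norms are taken under $\pr_\theta$.

\textbf{Step 1: a motion that preserves the data.} Let $\sigma_0<\dots<\sigma_N$ be the sampling times in the window together with its four multiples of $\delta^2$. Write $\Delta_j=\sigma_j-\sigma_{j-1}$. A subscript $j$ denotes the value at $\sigma_j$, and $\nabla_j$ the increment over $[\sigma_{j-1},\sigma_j]$. Given $\cF_{\sigma_0}$, the time $\sigma_j$ is a function of $Z_1,\dots,Z_{j-1}$. The number $N$ and the event $\cQ$ are also determined by the $Z_j$.

Describe the paths in the window by the values $(\zeta_j,Z_j)_{1\le j\le N}$ and by the deviations of $\zeta$ and $\nu$ from linear interpolation, rescaled to bridges on $[0,1]$. Here $\nu_j=G^{-1}(Z_j-F(\zeta_j))$. Condition on $\cF_{\sigma_0}$ and consider each value of $N$ separately. Successive conditioning at the $\sigma_j$ and Girsanov's formula show that these coordinates have, with respect to Lebesgue measure and independent Brownian bridges, the density
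\begin{equation}\label{dens}
q_\theta=\bar q_\theta\prod_{j=1}^N\frac1{G'(\nu_j)}\exp\Big(-\frac{(\nabla_j\zeta)^2+(\nabla_j\nu)^2}{2\Delta_j}\Big)\cdot
\exp\Big(-\int_{\sigma_0}^{\sigma_N}\big(\mathcal V_\theta(\zeta_t)+\mathcal W(\nu_t)\big)dt\Big).
\end{equation}
Here $\mathcal V_\theta=(m_\theta'+m_\theta^2)/2$ and $\mathcal W=(\widetilde\mu'+\widetilde\mu^2)/2$. The factor $\bar q_\theta$ depends only on the past, the $Z_j$ and the final state $(\zeta_N,\nu_N)$.

Let $\rho$ equal $1$ on the cell, vanish at both ends of the window, and be linear on the two remaining intervals. Move each $\zeta_j$ to $\zeta_j+\lambda\rho_j$, keeping the $Z_j$ and the bridges fixed. Write $\partial$ for differentiation along this motion. The times $\sigma_j$, the event $\cQ$, the final state and $\bar q_\theta$ do not move. We have
\begin{equation}\label{flow}
\partial\zeta_t=\rho(t),\qquad \partial^r\nu_j=\rho_j^r\,\Phi_r(\zeta_j,\nu_j)\quad(r\ge1),
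\end{equation}
where each $\Phi_r$ is bounded with bounded derivatives, and $\Phi_1(\zeta,\nu)=-F'(\zeta)/G'(\nu)$. Between the $\sigma_j$, the function $\partial^r\nu_t$ is linear in $t$, so it is bounded too.

Let $\varphi$ be a bounded function of the data and of $\cF_{\sigma_0}$. By the Markov property, $\E_\theta[\varphi\mid\cF_{\sigma_N}]$ depends only on quantities that do not move. Suppose that $\Upsilon$ is smooth along the motion, and that $\one_\cQ\Upsilon$ and
\begin{equation}\label{div}
D=\one_\cQ\,\partial(\Upsilon q_\theta)/q_\theta
\end{equation}
are integrable. An integrable function on a line with an integrable derivative has a derivative of integral zero. Fubini's theorem along the lines of the motion therefore gives $\E_\theta[\varphi D]=0$. Thus every such $D$ satisfies \eqref{orth}.

\textbf{Step 2: derivatives of the density.} Put $H_r=\partial^rq_0/q_0$. We claim that
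\begin{equation}\label{H}
\|\one_\cQ H_r\|_p\le C_{p,r}\,\delta^{-r}\qquad(r\ge0,\ p\ge2).
\end{equation}
The variable $H_r$ is a linear combination of products of derivatives of $\ln q_0$ whose orders add up to $r$. It suffices to show that on $\cQ$, in every $L^p$, the first derivative is $O(\delta^{-1})$ and each higher one is $O(\delta^{-2})$.

By \eqref{flow} and stationarity, each derivative of the integral in \eqref{dens}, with $\theta=0$, is $O(\delta^2)$ in $L^p$. For the product, put
\begin{gather*}
u_j=\frac{\nabla_j\rho}{\sqrt{\Delta_j}},\qquad w_j=\frac{\nabla_jW}{\sqrt{\Delta_j}},\qquad \widetilde w_j=\frac{\nabla_j\widetilde W}{\sqrt{\Delta_j}},\\
v_j=\Big(\int_{\sigma_{j-1}}^{\sigma_j}(1+\widetilde\mu(\nu_t)^2)\,dt\Big)^{1/2},\qquad \omega_j=1+|w_j|+|\widetilde w_j|+v_j.
\end{gather*}
Given $\cF_{\sigma_{j-1}}$, on $\{j\le N\}$, the variables $w_j$ and $\widetilde w_j$ are independent standard normal. By Cauchy--Schwarz, they differ from $\nabla_j\zeta/\sqrt{\Delta_j}$ and $\nabla_j\nu/\sqrt{\Delta_j}$ by $O(v_j)$. Sums below run over $j\le\min(N,\delta^{-2}+3)$, which on $\cQ$ includes every $j$. In every $L^p$,
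\begin{equation}\label{sums}
\sum u_j^2\le\int(\rho')^2=2\delta^{-2},\qquad \sum v_j^2=O(\delta^2),\qquad \sum\omega_j^6=O(\delta^{-2}).
\end{equation}
By \eqref{flow}, $|\partial^r\nabla_j\zeta|+|\partial^r\nabla_j\nu|\le C\sqrt{\Delta_j}(|u_j|+\omega_j)$ for $r\ge0$. Each derivative of the logarithm of the $j$th factor in \eqref{dens} is therefore $O(u_j^2+\omega_j^2)$. Summing gives the bound $O(\delta^{-2})$.

For the first derivative there is cancellation. Write $\Phi=\Phi_1$, with partial derivatives $\Phi_\zeta$ and $\Phi_\nu=-\Phi G''/G'$. The $j$th factor contributes
\[
-\frac{\nabla_j\zeta\,\nabla_j\rho+\nabla_j\nu\,\nabla_j(\rho\Phi)}{\Delta_j}+\rho_j\Phi_\nu(\zeta_j,\nu_j).
\]
By Taylor's formula and $\sqrt{\Delta_j}\le v_j$, this equals
\[
-u_j(w_j+\Phi\widetilde w_j)-\rho_j\big[\Phi_\zeta w_j\widetilde w_j+\Phi_\nu(\widetilde w_j^2-1)\big]+O\big(v_j(|u_j|+\omega_j^3)\big),
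\]
with $\Phi$ and its derivatives evaluated at time $\sigma_{j-1}$. The first terms add up to stochastic integrals with integrands $O(\delta^{-2})$ over a time at most $3\delta^2$. Their sum is $O(\delta^{-1})$ in $L^p$. The second terms are $O(\delta^{-2})$ martingale differences bounded in $L^p$, so their sum is $O(\delta^{-1})$ by Burkholder's inequality. The remainders add up to $O(1)$ by Cauchy--Schwarz and \eqref{sums}. This proves \eqref{H}.

\textbf{Step 3: choice of $\Upsilon$.} Let $[t',t'']$ be the cell. For a smooth function $\chi$ put
\[
\cI(\chi)=\chi(\zeta_{t''})-\chi(\zeta_{t'})-\frac12\int_{t'}^{t''}\chi''(\zeta_t)\,dt,
\qquad \cI_r=\cI\big(h^r\phi^{(R-r)}(\cdot/h)\big),\quad0\le r\le R.
\]
Since $\rho=1$ on the cell, $\partial\cI_{r+1}=\cI_r$. Also $|\cI_r|\le CM^2h^r\one_\cN$. As $m_0=0$ on $[-h,h]$, It\^o's formula gives
\[
S=\cI_0-\theta\int_{t'}^{t''}\psi_h'(\zeta_t)^2dt=\cI_0+O(\varepsilon M^2\one_\cN).
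\]
Take $\Upsilon=\sum_{r=0}^{R-1}(-1)^r\cI_{r+1}H_r$ in \eqref{div}. The derivative of $\Upsilon q_0$ telescopes, and we get
\[
D=\one_\cQ\big[\cI_0-(-1)^R\cI_RH_R+\Upsilon\,\partial\ln(q_\theta/q_0)\big].
\]
Since $\mathcal V_\theta-\mathcal V_0=(\theta\psi_h''+\theta^2(\psi_h')^2)/2$, we have $|\partial\ln(q_\theta/q_0)|\le C\varepsilon\delta^2h^{-3}=C\varepsilon M^2/h$. The integrability required in Step 1 now follows from \eqref{H}, and
\[
|S-D|\le CM^2\one_\cN\Big[\one_{\cQ^c}+\one_\cQ h^R|H_R|+\one_\cQ\,\varepsilon M^2\sum_{r=0}^{R-1}h^r|H_r|\Big].
\]
Fix $p$ with $\delta^{-1/p}\le M$. H\"older's inequality and \eqref{H} give
\[
\E_\theta[\one_{\cN\cap\cQ}\,h^{2r}H_r^2]\le C\delta^{1-1/p}M^{-2r}\le C\delta M^{1-2r}.
\]
Since $M^{-R}\le\varepsilon$, this proves \eqref{rem}.
\end{proof}

\noindent\textit{Proof of Theorem \ref{th:low}.}
(a) By Lemma \ref{lem:cap} we may shorten all gaps to at most $M$, which preserves each class $\cS_d$. The sampling times then lie in $[0,T]$, where $T\le nM+1$ is a multiple of $\delta^2$. Let $0\le\varphi\le1$ be a function of the data. Differentiating the Girsanov likelihood of $\zeta$ on $[0,T]$ and using \eqref{orth}, we get
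\[
\frac d{d\theta}\E_\theta\varphi=\E_\theta\Big[\varphi\Big(\partial_\theta\ln\pi_\theta(\zeta_0)+\sum_{0\le i<T/\delta^2}(S_i-D_i)\Big)\Big].
\]
The first term in parentheses is bounded. The variable $S_i-D_i$ is $\cF_{(i+2)\delta^2}$-measurable and has mean zero given $\cF_{(i-1)\delta^2}$. Terms whose indices differ by at least $3$ are therefore orthogonal. Integrating over $\theta$ and using \eqref{rem}, the total variation distance $\mathrm{TV}$ between the laws of the data at $0$ and at $\varepsilon$ satisfies
\begin{equation}\label{tv}
\mathrm{TV}^2\le C\varepsilon^2+C\varepsilon^2M^4\Sigma+C\varepsilon^4M^9T/\delta,\qquad
\Sigma=\sup_\theta\sum_i\pr_\theta(\cN_i\setminus\cQ_i).
\end{equation}
Since $s\ge3/2$, we have $\varepsilon^2\le\delta_0^{2s}M^{-6}$. The last term is thus at most $Cn\delta_0^{4s-1}/M=C\delta_0^{2s-1-d}/M$, which tends to zero. The middle term tends to zero provided that $\Sigma\le Cn\delta^d$. We check this in each class.

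For $d=2$, each sampling time lies in at most four windows. Hence at most $4n\delta^2$ of the events $\cQ_i$ fail, and $\Sigma\le4n\delta^2$.

For $d=3$, the events $\cQ_i$ are deterministic. Since $\pr_\theta(\cN_i)\le C\delta$, we get $\Sigma\le Cn\delta^3$.

For $d=4$ and a step of at least $4\delta^4$, every $\cQ_i$ holds and $\Sigma=0$.

In these cases $\mathrm{TV}\to0$, and \eqref{two} gives
\[
\cR_n(\mathbf t)\ge\varepsilon^2/C=n^{-2s/(2s+d)-4s\gamma}/(C\ln^2n).
\]
There remains $d=4$ with a step below $4\delta^4$. All observations then lie in $[0,\delta_0^{-2s}]$ for large $n$. Use the family $\pi_\theta$ with $h=1$ and $0\le\theta\le\delta_0^s/\ln n$. The score of the whole path on this interval has $L^2$ norm at most $C\delta_0^{-s}$. Hence $\mathrm{TV}\le C/\ln n$ and $\cR_n(\mathbf t)\ge\delta_0^{2s}/(C\ln^2n)$. All bounds are uniform in the design and $\gamma$ is arbitrary, so (a) follows.

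(b) Now $F$ and $G$ are linear and $\Phi$ is constant. The logarithm of the product in \eqref{dens} has first derivative $-\int\rho'(d\zeta+\Phi\,d\nu)$ and second derivative $-2(1+\Phi^2)\delta^{-2}$, whatever $N$ is. Thus \eqref{H} and Lemma \ref{lem:ibp} hold with $\cQ_i$ replaced by the sure event, and $\Sigma=0$ in \eqref{tv}. The argument above applies to every design with $d$ replaced by $2s-1$. \qed

\subsection{Proof of Theorem \ref{th:fix}}

Let $\Delta$ be the fixed step and let $0<\gamma<1$. Put $h=n^{-\gamma}$, $\varepsilon=h^s/\ln n$ and $Q=\lfloor1/(4h)\rfloor$. Take $\psi\in C_c^\infty(-1,1)$ with $\psi(0)=1$ and $\int\psi=0$, and define
\[
\pi_\omega(y)=\pi_0(y)\Big(1+\varepsilon\sum_{i=1}^Q\omega_i\psi(y/h-2i)\Big),\qquad\omega\in\{0,1\}^Q.
\]
For large $n$, the densities $\pi_\omega(\cdot+y_0)$ with $|y_0|\le1$ are admissible.

\textbf{Step 1: tests are smooth in each hidden value.} For a test $0\le\varphi\le1$ and $|y_0|\le1$, put
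\[
\Xi(z_1,\dots,z_n)=\E\,\varphi\big((F(z_j-y_0)+\eta_{t_j})_{j\le n}\big).
\]
Then $\|\partial_{z_j}^r\Xi\|_\infty\le C_r$, uniformly in $j,n,\varphi,y_0$. Indeed, represent $\nu$ on $[t_j-\Delta,t_j+\Delta]$ as in \eqref{dens}, by its end values, the value $\eta_{t_j}$ and two bridges. By Assumption C, all logarithmic derivatives of the joint density with respect to $\eta_{t_j}$ have moments of all orders. Hence all derivatives of that density in this variable are integrable. By the Markov property, shifting the $j$th argument of $\varphi$ amounts to shifting this density, and the bound follows.

\textbf{Step 2: counting.} Put $\Lambda=\ln^2n$ and replace $\zeta$ by the stationary diffusion reflected at $\pm\Lambda$. Because $\pi_\omega$ has exponential tails and the drift is bounded, the two can be coupled to agree on $[0,n\Delta]$ with probability $1-o(1)$. Let $\bar\pi_\omega$ be the new invariant law. Relative to it, the transition density over the time $\Delta$ is
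\[
p(z,z')=\sum_{u\ge0}\lambda_ue_u(z)e_u(z'),\qquad 1=\lambda_0\ge\lambda_1\ge\dots>0,\quad e_0=1,
\]
with $(e_u)$ orthonormal in $L^2(\bar\pi_\omega)$. Divide $[-\Lambda,\Lambda]$ into $u\ge2\Lambda$ equal intervals. On each of them $\pi_\omega$ varies by a bounded factor. The Poincar\'e inequality on these intervals and the min--max principle give
\begin{equation}\label{eig}
\lambda_u\le\exp(-u^2/(C\Lambda^2))\qquad(u\ge2\Lambda).
\end{equation}

Let $(\chi_j)_{j\in\mathbb Z}$ be the complex exponentials of period $4\Lambda$, and let $N=\lfloor n^{\gamma/4}\rfloor$. For each $\omega$, round the numbers $\lambda_u$ and $\langle e_u,\chi_je_v\rangle$, for $u,v,|j|\le N$, to precision $n^{-3}$. They have modulus at most $1$, so there are only $\exp(O(N^3\ln n))<2^Q$ possible outcomes. Two distinct $\omega,\omega'$ therefore have the same outcome. Primes will refer to $\omega'$.

Regard $\Xi$ as a function of one variable, the others being fixed. Multiply it by a smooth cutoff equal to $1$ on $[-\Lambda,\Lambda]$ and expand it in the $\chi_j$. By Step 1, the coefficients are at most $C_r\min(1,(\Lambda/|j|)^r)$ for every $r$. Consequently
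\begin{equation}\label{match}
|\langle e_u,\Xi e_v\rangle-\langle e_u',\Xi e_v'\rangle'|\le C\Lambda n^{-3}\qquad(u,v\le N).
\end{equation}

\textbf{Step 3: exchanging one variable at a time.} Put $p^*(z,z')=\sum_u\lambda_ue_u(z)e_u'(z')$. With two extra variables $z_0$ and $z_{n+1}$, define for $0\le j\le n$
\[
E_j=\int\Xi\prod_{i<j}p(z_i,z_{i+1})\cdot p^*(z_j,z_{j+1})\prod_{j<i\le n}p'(z_i,z_{i+1})\prod_{i\le j}\bar\pi_\omega(dz_i)\prod_{i>j}\bar\pi_{\omega'}(dz_i).
\]
Integrating $p^*$ in either variable gives $1$. Hence $E_n$ and $E_0$ are the expectations of $\Xi$ under the two reflected chains. In $E_j-E_{j-1}$, expand the two kernels containing $z_j$ and integrate in $z_j$ first. The eigenfunctions have $L^1$ norm at most $1$, so
\[
|E_j-E_{j-1}|\le\sum_{u,v}\lambda_u\sup\big|\lambda_v\langle e_u,\Xi e_v\rangle-\lambda_v'\langle e_u',\Xi e_v'\rangle'\big|\le CN^2\Lambda n^{-3}.
\]
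The supremum is over the variables other than $z_j$. We used \eqref{match} for $u,v\le N$ and \eqref{eig} for the remaining terms. Thus $E_n-E_0\to0$, uniformly in $\varphi$ and $y_0$.

Choose $i$ with $\omega_i\ne\omega_i'$ and take $y_0=2ih$. The densities $\pi_\omega(\cdot+y_0)$ and $\pi_{\omega'}(\cdot+y_0)$ differ at $0$ by $\pi_0(0)\varepsilon$, while the laws of the data are at total variation distance $o(1)$. By \eqref{two}, $\cR_n(\mathbf t)\ge n^{-2s\gamma}/(C\ln^2n)$. Since $\gamma$ is arbitrarily small, the theorem follows. \qed

\end{document}
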